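# Exactly Normal Randomised Tests for Non-regular Models, and Their Price in Gaussian Location Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomised test statistic is built for any null hypothesis which confines the mean of a bounded random vector to an algebraic set. It is exactly standard normal for every sample size and at every point of the null, singular points included. Under alternatives it grows at least like $\sqrt n$ times the distance to the complex points of that set.

The main application is to test whether a Gaussian location mixture on $\mathbb R^d$, with identity covariance, has at most $k$ components, against all mixing distributions on a fixed cube. Up to constants, the best power of a similar test is determined by the $\chi^2$-divergence to the $k$-component mixtures with complex weights and means, and the proposed statistic attains it. The minimax Hellinger separation rate of similar tests is $n^{-1/2}$ when $d=1$. It is polynomially slower when $d\ge2$ and $k\ge7$, or $d\ge3$ and $k\ge5$. It is never slower than $n^{-1/4}$, and the exponent $1/4$ is the best one valid for all $d$ and $k$. In the two slow ranges, even a test whose rejection probability merely tends to its level, uniformly over the null, misses the rate $n^{-1/2}$, which conservative tests attain. The obstruction is a mixture with one small negative weight.

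**Keywords:** Non-regular models · Signed mixtures · Similar tests · Statistical test aggregation · Number of components in mixture models

## 1 Divergences on Signed Mixtures and Tests

Pearson's divergence remains meaningful when its first argument is not a probability density. For a positive probability density $f$ and a complex function $q$ with integral one, set
$$\chi^2(q,f)=\int\frac{|q-f|^2}{f}.$$

[4] used it, with $q$ real, to let a mixture weight become negative, so that its null value is no longer on the boundary. Baudry, Broniatowski and Thommeret [2] developed this device with supremal divergence estimators, in order to test the number of components with a standard null distribution. They obtain a normal limit for each value of the unidentified parameter. These simple tests are then aggregated by a supremum, whose limit has to be simulated.

This raises two questions. Can one statistic have a standard distribution over the whole null hypothesis, for any number of components and in any dimension? And does the passage to signed weights cost power?

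Likelihood ratio and Wald statistics have limits which change at singular points [6, 8, 9]. The EM test [14] is calibrated at fixed null points with distinct components. Universal inference [20] is valid in finite samples, but controls the level by an inequality; [18] study its power in mixtures. [11] study minimax estimation of the order for separated components.

Closer to the present work, [15] expressed the order through determinants of moments. [19] obtain Gaussian approximations which survive at singular points, by estimating polynomial constraints without bias. Their power depends on the values of the constraints, which near a singularity can be much smaller than the distance to the null. Similar tests under polynomial constraints go back to [16, 21] for exponential families, and [17] studies the existence of unbiased tests in multinomial models. To our knowledge, the uniform power attainable by such tests near singularities has not been determined.

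Theorem 1 answers the first question for every algebraic constraint on a bounded mean, at the cost of auxiliary randomisation. Theorems 2 and 3 show that the resulting test is optimal among similar tests, up to constants, on finite sample spaces (away from the boundary of the simplex) and in Gaussian location mixtures with bounded means. They also show that signed weights cannot be avoided: every similar test treats the signed, and even complex, $k$-component mixtures as part of the null. Theorems 4 to 6 measure what this costs in the Gaussian model.

Several ingredients are borrowed. Multiplying a constraint by a localising factor is the idea of [21], and analytic continuation of power functions is classical [16]. The leave-one-out identity in Lemma 2 comes from Stein's method. Lemma 1 uses projections in the manner of [12]. Lemma 4 extends to complex atoms moment comparisons of the kind found in [7, 22]. Lemma 5 uses a cubature construction of [13].

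## 2 Notation and Hypotheses

The sample $X_1,\dots,X_n$, $n\ge2$, is i.i.d. with law $P$ on $\mathcal X$. Statistics may use auxiliary random variables independent of the sample. A test is a function $\tau:\mathcal X^n\to[0,1]$. Fix $0<\alpha<\beta<1$. The test is *similar* on a nonempty family $\mathcal P_0$ if $E_P\tau=\alpha$ for all $P\in\mathcal P_0$.

**General model.** Let $h:\mathcal X\to\mathbb R^N$ be bounded and measurable. Let $V\subset\mathbb C^N$ be an algebraic set containing the expectation $Ph$ for every $P\in\mathcal P_0$. Put
$$\delta(P)=\operatorname{dist}(Ph,V),$$
where the distance is taken in $\mathbb C^N$.

**Gaussian location mixtures.** Let $\Theta=[-L,L]^d$, $L>0$. Let $\mathcal G$ be the set of probability measures on $\Theta$, and $\mathcal G_k$ the subset with at most $k$ atoms. Let $\mathcal C_k$ be the set of measures $\sum_{j\le k}\pi_j\delta_{\theta_j}$ with $\pi_j\in\mathbb C$, $\sum\pi_j=1$ and $\theta_j\in\mathbb C^d$. With $\gamma(z)=(2\pi)^{-d/2}e^{-z\cdot z/2}$, where the dot product is bilinear, write
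$$f_H(x)=\int\gamma(x-\theta)\,dH(\theta).$$
The null hypothesis is $G\in\mathcal G_k$. For $G\in\mathcal G$ define
$$\rho_k(G)=\inf_{G'\in\mathcal G_k}\|\sqrt{f_G}-\sqrt{f_{G'}}\|_2,\qquad \Delta_k(G)^2=\inf_{H\in\mathcal C_k}\chi^2(f_H,f_G).$$
Both are bounded on $\mathcal G$.

**Definition 1.** The separation rate $r_n(d,k)$ is the infimum of the $r>0$ for which some test, similar on $\mathcal G_k$, has power at least $\beta$ at every $G\in\mathcal G$ with $\rho_k(G)\ge r$.

Each null point is a limit of alternatives in total variation. Hence unbiased tests of level $\alpha$ are similar, and the lower bounds below apply to them too.

We write $M_s(\eta)=(\int\theta^t\,d\eta)_{|t|\le s}$ for the moments of a measure $\eta$ up to total degree $s$. The positive constants $c,C$ may change from line to line. In Sect. 3 they depend only on $V$ and $\sup|h|$. In the Gaussian model they depend only on $d,k,L,\alpha,\beta$, unless otherwise stated.

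## 3 Exact Distribution of the Aggregated Statistic

**Theorem 1.** *In the general model there is a randomised statistic $T_n$ such that:*

1. *$T_n\sim\mathcal N(0,1)$ whenever $Ph\in V$;*
2. *under every $P$, $T_n$ is stochastically at least as large as $\mathcal N(0,1)$;*
3. *under every $P$,*
$$\Pr\big(T_n\le c\sqrt n\,\delta(P)\big)\le Ce^{-cn\delta(P)^2}.\tag{1}$$

No smoothness of $V$ is required, and the covariance of $h$ may be singular. The proof first chooses an equation of $V$ adapted to a given point and scale. It then estimates a nonnegative multiple of a sum of squares of such equations by a bounded statistic, without bias.

**Lemma 1.** *There is an integer $D\ge1$, depending only on $V$, with the following property. If $x\in\mathbb R^N$ and $0<r\le\operatorname{dist}(x,V)$, some real polynomial $R$ of degree at most $D$ vanishes on $V\cap\mathbb R^N$, satisfies $R(x)=1$, and is such that $u\mapsto R(x+ru)$ has coefficients bounded by $C$.*

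*Proof.* It suffices to find a complex polynomial for each irreducible component, multiply them, and take real parts of the coefficients. So let $V$ be irreducible, of dimension $s<N$.

The restrictions to $V$ of the polynomials of degree at most $D$ form a space of dimension $O(D^s)$. Fix $D$ such that this dimension is less than $\binom{D+s+1}{s+1}$. The same inequality holds for every affine image of $V$. Replace $V$ by $(V-x)/r$, so that $|v|\ge1$ on $V$.

Suppose $N\ge s+2$. By counting dimensions, a nonzero homogeneous polynomial $Q$ of degree $D$ vanishes on $V$. Normalise it so that its maximal modulus on the unit sphere is one, attained at $z$. It is then Lipschitz on the unit ball, with a constant $C$ depending only on $N$ and $D$.

For $v\in V$, the orthogonal projection of $z$ on $\mathbb Cv$ is a zero of $Q$. So the sine of the angle between $z$ and $v$ is at least $1/C$. The orthogonal projection $\Pi$ on $z^\perp$ therefore satisfies
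$$|\Pi v|\ge|v|/C\qquad(v\in V).$$
Thus $\Pi$ is proper on $V$. Its image is closed and constructible, hence algebraic. Its fibres are compact algebraic sets, hence finite. So $\Pi V$ is irreducible of dimension $s$, in a space of dimension $N-1$.

Repeating this step, we reach an irreducible hypersurface of $\mathbb C^{s+1}$ at distance at least $c$ from the origin. By the same count, a nonzero polynomial of degree at most $D$ vanishes on it. Its irreducible equation $R$ therefore has degree at most $D$. Normalise $R(0)=1$. For each unit vector $z$ we have $R(tz)=\prod_j(1-t/t_j)$ with $|t_j|\ge c$. Hence $|R|\le(1+1/c)^D$ on the unit ball. Compose $R$ with the projections and apply Cauchy's estimates. ∎

From now on rescale $h$ so that $|h|\le1/2$. Then $\delta(P)\le1$. Write $Y_i=h(X_i)$ and $\mu=Ph$.

**Lemma 2.** *For every $\ell\ge1$ there is a function $\psi\in[-1,1]$ of $(2D+1)\ell$ observations such that $E_P\psi\ge0$ for all $P$, $E_P\psi=0$ if $\mu\in V$, and $E_P\psi\ge c_0$ if $\ell\,\delta(P)^2\ge1$. The constant $c_0>0$ does not depend on $\ell$ or $P$.*

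*Proof.* Form $2D+1$ groups of size $\ell$. Let $a$ be the mean of the $Y_i$ in the first group, and $u=\sqrt\ell(\mu-a)$. Since $E|u|^2\le1/4$, we have $\Pr(|u|\le1)\ge3/4$.

Let $\kappa(y)=(1-|y|/4)_+$. Within each other group put $\xi_i=(Y_i-a)/\sqrt\ell$, $S=\sum_i\xi_i$, and
$$W_0=\kappa(S-\xi_1),\qquad W=\sum_{i=1}^{\ell}\xi_i\,\kappa(S-\xi_i).\tag{2}$$
Given $a$, the variables $\xi_i$ and $S-\xi_i$ are independent. With $\omega=E[W_0\mid a]$, this gives the exact identity
$$E[W\mid a]=\omega u.\tag{3}$$
Moreover $0\le W_0\le1$ and
$$|W|\le|S|\kappa(S)+\tfrac14\sum_i|\xi_i|^2\le\tfrac54.$$
If $|u|\le1$, then $E[\,|S-\xi_1|\mid a]\le3/2$, so $\omega\ge1/2$.

Let $\mathcal I$ be the space of real polynomials of degree at most $D$ vanishing on $V\cap\mathbb R^N$. Take a basis $(R_j)$ of $\{R(a+\cdot/\sqrt\ell):R\in\mathcal I\}$ which is orthonormal for the Euclidean product of coefficients, and put
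$$K_a=\sum_jR_j^2.\tag{4}$$
This polynomial does not depend on the basis and is continuous in $a$. The sum of the moduli of its coefficients is at most some $C_1=C_1(N,D)$.

Index the last $2D$ groups by superscripts. In $K_a$, replace each monomial $v_{j_1}\cdots v_{j_s}$ by
$$W^{(1)}_{j_1}\cdots W^{(s)}_{j_s}\,W_0^{(s+1)}\cdots W_0^{(2D)},\tag{5}$$
and divide by $4^DC_1$. This defines $\psi\in[-1,1]$. By (3) and conditional independence,
$$E[\psi\mid a]=\frac{\omega^{2D}K_a(u)}{4^DC_1}.$$
This is nonnegative, and it is zero if $\mu\in V$.

Suppose $\ell\,\delta(P)^2\ge1$ and $|u|\le1$. Take $R$ from Lemma 1 with $x=\mu$ and $r=\ell^{-1/2}$. The polynomial
$$v\mapsto R(a+v/\sqrt\ell)=R\big(\mu+(v-u)/\sqrt\ell\big)$$
has bounded coefficients and equals one at $u$. The Cauchy–Schwarz inequality gives $K_a(u)\ge c$. Integrating over $a$ ends the proof. ∎

*Proof of Theorem 1.* Let $\hat\delta$ be the distance from $V$ to the mean of the first $n_1=\lfloor n/2\rfloor$ vectors $Y_i$. Put
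$$\ell=\lceil4/\hat\delta^2\rceil,\qquad B=\Big\lfloor\frac{n_1}{(2D+1)\ell}\Big\rfloor,\tag{6}$$
with $B=0$ if $\hat\delta=0$. Compute $\psi_1,\dots,\psi_B$ on disjoint blocks of the remaining observations. Given the data, draw independent signs $\varepsilon_b$ with means $\psi_b$. With further independent standard normal variables $Z_b$, set
$$T_n=\frac1{\sqrt B}\sum_{b=1}^B\varepsilon_b|Z_b|,\tag{7}$$
and $T_n=Z_1$ if $B=0$.

Given the first $n_1$ observations, the signs are i.i.d. with nonnegative mean, and they are fair if $\mu\in V$. This proves the first two assertions.

For (1), write $\delta=\delta(P)$. By enlarging $C$ we may assume that $n\delta^2$ exceeds a large constant. Hoeffding's inequality gives $|\hat\delta-\delta|\le\delta/2$ outside an event of probability at most $Ce^{-cn\delta^2}$. Then $\delta^{-2}\le\ell\le17\delta^{-2}$ and $B\ge cn\delta^2$. Conditionally, the terms of (7) are i.i.d., sub-Gaussian with an absolute constant, and have mean at least $c_0\sqrt{2/\pi}$. Hence $T_n\le c_0\sqrt B/2$ has conditional probability at most $e^{-cB}$. ∎

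**Example: unrestricted normal mixtures.** Let all means and covariance matrices be unknown and unconstrained. Take $h(x)=(x^te^{-|x|^2/2})_{|t|\le m}$, with $m$ so large that $N>k(d+1)(d+2)/2$.

A normal density times $e^{-|x|^2/2}$ is a multiple of another normal density, whose moments are polynomials in its parameters. So for $k$ components, $Ph$ lies in the image of a polynomial map of $k(d+1)(d+2)/2$ variables. Let $V_k$ be the Zariski closure of that image. With $V=V_k$, the statistic $T_n$ is exactly standard normal under every normal mixture with at most $k$ components.

The cone $V_k$ differs from $V_{k+1}$. Otherwise it would be stable under addition of $V_1$, which spans $\mathbb C^N$, and this contradicts $\dim V_k<N$. So some homogeneous equation of $V_k$ is a nonzero analytic function of the parameters of a $(k+1)$-component mixture. By (1), the test is consistent against Lebesgue-almost every such mixture.

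## 4 Power of Similar Tests

The complex points of $V$ may look like an artefact of Lemma 1. This section shows that they constrain every similar test.

**Lemma 3.** *Let $f$ be a positive probability density and $q$ an integrable complex function with $\int q=1$ and $\int\tau\,q^{\otimes n}=\alpha$. With $\chi^2=\chi^2(q,f)$,*
$$E_f(1-\tau)\ge(1-\alpha)^2e^{-n\chi^2},\qquad|E_f\tau-\alpha|\le(e^{n\chi^2}-1)^{1/2}.$$

*Proof.* The ratio $\Lambda=q^{\otimes n}/f^{\otimes n}$ satisfies $E_f\Lambda=1$ and $E_f|\Lambda|^2=(1+\chi^2)^n$. Apply the Cauchy–Schwarz inequality to $1-\alpha=E_f[(1-\tau)\Lambda]$ and to $\alpha-E_f\tau=E_f[\tau(\Lambda-1)]$. ∎

**Theorem 2.** *Let $\mathcal X$ be finite, $h$ the vector of indicators of its points, and $V$ the complex Zariski closure of $\mathcal P_0$. For every similar test and every $P$ with full support,*
$$E_P(1-\tau)\ge(1-\alpha)^2\exp\Big(-\frac{n\,\delta(P)^2}{\min_xP(x)}\Big).$$

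*Proof.* The identities $\sum_xq(x)=1$ and $\int\tau\,q^{\otimes n}=\alpha$ are polynomial in $q$ and hold on $\mathcal P_0$. They therefore hold on $V$. Apply Lemma 3 at a point of $V$ nearest to $P$. ∎

This covers, for instance, the number of classes in a latent class model. We now turn to Gaussian location mixtures.

**Theorem 3.** *For all $d$ and $k$ there is a randomised statistic $T_n$ which is exactly $\mathcal N(0,1)$ under every Gaussian location mixture with at most $k$ components, and such that*
$$\Pr{}_G\big(T_n\le c\sqrt n\,\Delta_k(G)\big)\le Ce^{-cn\Delta_k(G)^2}\qquad(G\in\mathcal G).\tag{8}$$
*Conversely, every test similar on $\mathcal G_k$ satisfies, for all $G\in\mathcal G$,*
$$E_G(1-\tau)\ge(1-\alpha)^2e^{-n\Delta_k(G)^2},\qquad|E_G\tau-\alpha|\le\big(e^{n\Delta_k(G)^2}-1\big)^{1/2}.\tag{9}$$
*In particular, similar tests can have power tending to one along $G_n\in\mathcal G$ if and only if $n\Delta_k(G_n)^2\to\infty$.*

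Let $w(\theta)=e^{-\theta\cdot\theta/4}$. For a polynomial $p$ and a standard normal vector $Z$,
$$\int p(x)e^{-|x|^2/2}\gamma(x-\theta)\,dx=2^{-d/2}w(\theta)\,E\,p(\theta/2+Z/\sqrt2).$$
The last factor defines an invertible triangular map on polynomials. So, with $m_0=3kd$, there is a bounded $h$ such that
$$\int hf_H=M_{2m_0}(wH)\qquad(H\in\mathcal G\cup\mathcal C_k).\tag{10}$$

Let $V$ be the closure of the set of vectors $M_{2m_0}(\eta)$, where $\eta$ is a complex measure with at most $k$ atoms in $\mathbb C^d$. As the closure of the image of a complex polynomial map, $V$ is algebraic. Write $\delta(G)=\operatorname{dist}(M_{2m_0}(wG),V)$.

**Lemma 4.** *Let $G\in\mathcal G$, let $\eta$ be a complex measure with at most $k$ atoms in $\mathbb C^d$, and put $\epsilon=|M_{m_0}(wG-\eta)|$.*

*(a) For each $a\le d$ there is a monic polynomial $q_a$ of degree $k$, with roots in $[-L,L]$, such that $\int q_a(\theta_a)^2w\,dG\le C\epsilon$.*

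*(b) Let $\mathbb D$ be the closed polydisc of radius $L+kd+1$. The restriction $\eta'$ of $\eta$ to a suitable set between $\Theta$ and $\mathbb D$ satisfies, for every entire function $F$,*
$$\Big|\int F\,d(wG-\eta')\Big|\le C\epsilon\sup_{\mathbb D}|F|.$$

*(c) We have $\Delta_k(G)\le C\epsilon$. If $\eta$ is nonnegative and carried by $\Theta$, then also $\rho_k(G)\le C\epsilon$.*

*Proof.* (a) The positive semidefinite matrix $(\int\theta_a^{i+j}w\,dG)_{0\le i,j\le k}$ is within $C\epsilon$ of a matrix of rank at most $k$. So a real polynomial $q$ of degree $k'\le k$, with unit coefficient vector, satisfies $\int q(\theta_a)^2w\,dG\le C\epsilon$.

Write $q=\lambda\prod_j(x-\zeta_j)$, so that $|\lambda|\prod_j(1+|\zeta_j|)\ge1$. Let $\zeta_j'$ be the point of $[-L,L]$ nearest to $\zeta_j$. For $x\in[-L,L]$,
$$(1+|\zeta_j|)\,|x-\zeta_j'|\le(1+3L)\,|x-\zeta_j|.$$
Thus $q_a=x^{k-k'}\prod_j(x-\zeta_j')$ satisfies $|q_a|\le C|q|$ on $[-L,L]$.

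(b) Among the intervals $(L+i,L+i+1]$, $0\le i\le kd$, one contains no modulus of a coordinate of an atom of $\eta$. Call it $(b,b+1]$. A coordinate is *near* if its modulus is at most $b$, and *far* otherwise. Let $\eta'$ keep the atoms all of whose coordinates are near.

For each $a$, with $\zeta$ running over the $a$-th coordinates of the atoms, put
$$A_a(x)=q_a(x)^2\prod_{\zeta\text{ near}}(x-\zeta),\qquad E_a(x)=\prod_{\zeta\text{ far}}(1-x/\zeta).$$
Both have bounded coefficients and are bounded away from zero on the circle $|z|=b+1/2$. Integrating over that circle, define
$$J_aF(x)=\frac{E_a(x)}{2\pi i}\oint\frac{A_a(z)-A_a(x)}{z-x}\,\frac{F(z)}{A_a(z)E_a(z)}\,dz.$$
This is a polynomial of degree less than $3k$. Its coefficients are bounded by $C\sup|F|$, the supremum being taken on the circle, and it vanishes at the far coordinates. For $|x|\le b$, Cauchy's formula gives
$$F(x)-J_aF(x)=\frac{A_a(x)E_a(x)}{2\pi i}\oint\frac{F(z)\,dz}{(z-x)A_a(z)E_a(z)}.$$
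So $J_aF=F$ at the near coordinates, and $|F-J_aF|\le Cq_a^2\sup|F|$ on $[-L,L]$.

Now let $F$ be entire on $\mathbb C^d$ with $\sup_{\mathbb D}|F|\le1$, and let $J_a$ act on the $a$-th variable. The polynomial $Q=J_1\cdots J_dF$ has degree at most $m_0$ and bounded coefficients, and $\int Q\,d\eta=\int F\,d\eta'$. By telescoping, $|F-Q|\le C\sum_aq_a(\theta_a)^2$ on $\Theta$. Both terms of
$$\int F\,d(wG-\eta')=\int(F-Q)\,w\,dG+\int Q\,d(wG-\eta)$$
therefore have modulus at most $C\epsilon$.

(c) We may assume $\epsilon$ small. Put $H'=\eta'/w$. Applying (b) to $1/w$ and to $\gamma(x-\cdot)/w$ shows that $H'$ has mass $1+O(\epsilon)$ and that
$$|f_{H'}(x)-f_G(x)|\le C\epsilon\,\gamma(x)e^{C|x|}.$$
On the other hand,
$$f_G(x)\ge c\,\gamma(x)e^{-C|x|}\qquad(G\in\mathcal G).\tag{11}$$
Dividing $H'$ by its mass gives $H\in\mathcal C_k$ with $\chi^2(f_H,f_G)\le C\epsilon^2$. If $\eta\ge0$ is carried by $\Theta$, then $H\in\mathcal G_k$, and the squared Hellinger distance is at most $\chi^2$. ∎

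*Proof of Theorem 3.* Lemma 4(c) gives $\Delta_k\le C\delta$. The reverse inequality follows from (10), since $h$ is bounded and $\|f_H-f_G\|_1^2\le\chi^2(f_H,f_G)$. Thus
$$c\,\Delta_k(G)\le\delta(G)\le C\Delta_k(G)\qquad(G\in\mathcal G),\tag{12}$$
and Theorem 1 yields the null distribution and (8).

Conversely, $\int\tau f_H^{\otimes n}$ is an entire function of $(\pi_1,\dots,\pi_{k-1},\theta_1,\dots,\theta_k)$. It equals $\alpha$ on a nonempty real open set, hence on all of $\mathcal C_k$. Lemma 3 gives (9). ∎

## 5 Separation Rates of Similar Tests

If tests are only required to have level at most $\alpha$, the separation rate is $n^{-1/2}$ for all $d$ and $k$. For the upper bound, reject when the sample mean of $h$ is farther than $C/\sqrt n$ from $\{M_{2m_0}(wG'):G'\in\mathcal G_k\}$, and use Chebyshev's inequality and Lemma 4(c). For the lower bound, $\rho_k$ takes all small positive values, and the total variation between $n$-fold products is at most $\sqrt n$ times the Hellinger distance.

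By Theorem 3, the price of similarity is found by comparing $\Delta_k$ with $\rho_k$.

**Theorem 4.** *In the Gaussian location model:*

1. *for all $d$ and $k$, $\rho_k\le C\Delta_k^{1/2}$ on $\mathcal G$, and $r_n(d,k)\le Cn^{-1/4}$;*
2. *if $d=1$, then $\rho_k\le C\Delta_k$ on $\mathcal G$, and $r_n(1,k)\asymp n^{-1/2}$;*
3. *if $G_*$ has exactly $k$ atoms, all interior to $\Theta$, then $\rho_k\le C(G_*)\Delta_k$ in a weak neighbourhood of $G_*$.*

*Proof.* By (8) and (12), it suffices to prove the inequalities with $\delta$ in place of $\Delta_k$.

1. Let $v(\theta)=(\theta^t)_{|t|\le m_0}$. The positive semidefinite matrix $\int vv^Tw\,dG$ is within $C\delta(G)$ of a matrix of rank at most $k$. If $\Pi$ projects on its $k$ leading eigenvectors, it follows that
$$\int|v-\Pi v|\,w\,dG\le C\delta(G)^{1/2}.$$
By Carathéodory's theorem, some finitely supported nonnegative measure on $\Theta$ gives the same integrals as $wG$ to $v$ and to $|v-\Pi v|$. Among nonnegative measures $\eta$ on its support, minimise $\int|v-\Pi v|\,d\eta$ subject to $\int\Pi v\,d\eta=\int\Pi v\,w\,dG$. This linear programme has $k$ equality constraints, so it has an optimal solution with at most $k$ atoms. For that solution,
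$$|M_{m_0}(wG-\eta)|\le2\int|v-\Pi v|\,w\,dG.$$
Apply Lemma 4(c).

2. We may assume $G\notin\mathcal G_k$. Let $\eta$ be the $k$-point Gauss quadrature of $wG$. It is positive, carried by $\Theta$, and exact up to degree $2k-1$. Its nodes are the roots of the monic polynomial $q$ of degree $k$ minimising $\int q^2w\,dG$. By Lemma 4(a), this minimum is at most $C\delta(G)$. Dividing each monomial by $q^2$ gives $|M_{m_0}(wG-\eta)|\le C\delta(G)$. Apply Lemma 4(c).

3. Suppose that $G_i\to G_*$ with $\rho_k(G_i)>i\,\delta(G_i)$. By part 1, $\delta_i=\delta(G_i)>0$, and clearly $\delta_i\to0$. Lemma 4 provides $H_i\in\mathcal C_k$, with bounded atoms, such that $\int F\,d(H_i-G_i)=O(\delta_i)$ for each entire $F$. Pass to a subsequence along which the atoms converge.

Every atom $b$ of $G_*$ is one of the limits. Otherwise, take a product of affine functions with bounded coefficients which equals one at $b$ and vanishes at the other atoms of $G_*$ and at those of $H_i$. Integrating it would give $G_*(\{b\})=0$. So the atoms of $H_i$ converge to those of $G_*$, and by interpolation so do the weights.

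By Hermite interpolation, the map from weights and atoms to $M_{2k-1}$ is an immersion at $G_*$. The moments of $H_i$ and of its complex conjugate differ by $O(\delta_i)$, so the parameters of $H_i$ have imaginary parts $O(\delta_i)$. Deleting these imaginary parts gives, for large $i$, an element of $\mathcal G_k$. Lemma 4(c) then yields $\rho_k(G_i)=O(\delta_i)$, a contradiction. ∎

There is thus no loss of rate on the line, nor near regular null points. Elsewhere the loss is real, and part 1 cannot be improved for all $d$ and $k$ at once.

**Theorem 5.** *For all large $n$:*

1. *$r_n(d,k)\ge cn^{-5/12}$ if $d\ge2$ and $k\ge7$;*
2. *$r_n(d,k)\ge cn^{-3/8}$ if $d\ge3$ and $k\ge5$.*

*Moreover, for each $\epsilon>0$ there are $d_0,k_0$ such that, if $d\ge d_0$ and $k\ge k_0$, then $r_n(d,k)\ge n^{-1/4-\epsilon}$ for all large $n$.*

We use the following facts on sums of powers. In each case below, a general sum of $k$ $p$-th powers of complex linear forms in $d+1$ variables has only one such decomposition, up to the order of the terms:

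- $(d,k,p)=(3,5,3)$, by Sylvester's pentahedral theorem (see [10]);
- $(d,k,p)=(2,7,5)$, by the theorem of Hilbert, Palatini and Richmond (see [10]);
- $p\ge3$ and $k<\binom{d+p}{p}/(d+1)$, apart from three exceptions, all with $d\le5$ [5, Theorem 1.1].

The vector $M_p(\sum\pi_j\delta_{\theta_j})$ encodes the form $\sum\pi_j(x_0+\theta_j\cdot x)^p$. So in these cases, outside a proper algebraic set of parameters, a measure with $k$ atoms is determined by $M_p$ among complex measures with at most $k$ atoms.

Let $\mathcal S$ be the set of vectors $M_p(\eta)$, where $\eta$ is nonnegative with at most $k$ atoms in $\mathbb R^d$.

**Lemma 5.** *Let $(d,k,p,m)$ be $(2,7,5,5)$, or $(3,5,3,3)$, or*
$$\big(d,\ 2(4jd)^j+1,\ j+2,\ 2j+1\big)$$
*with $j\ge1$ and $d$ large enough in terms of $j$. There is a probability measure $U$ with $k-1$ atoms with the following property. For almost every real $H=\sum_{i\le k}\pi_i\delta_{\theta_i}$ with $\pi_k<0$ and parameters close to those of $U+0\cdot\delta_0$:*

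*(a) $M_m(H)=M_m(G^0)$ for some finitely supported nonnegative measure $G^0$;*

*(b) $M_p(H)\notin\overline{\mathcal S}$.*

*Proof.* We first find a set $A$ of $k-1$ points on which no nonzero nonnegative polynomial of degree at most $m$ vanishes. As $m$ is odd, such a polynomial has degree at most $m-1$.

In the first case take six points, not on a conic and with no three collinear. A nonnegative quartic in two variables is a sum of squares of quadratics, by Hilbert's theorem, so this set works. In the second case take four affinely independent points, since a nonnegative quadratic is a sum of squares of affine functions.

In the third case, there are $2jd$ fair bits which are $2j$-wise independent, on a probability space with at most $2(4jd)^j$ points [1]. Sum them in $d$ groups of $2j$, and let $A$ contain the range of the resulting vector. A nonnegative polynomial of degree at most $2j$ vanishing on $A$ has mean zero under fully independent bits as well. It then vanishes on $\{0,\dots,2j\}^d$, so it is zero.

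Let $U$ be uniform on $A$. Then $M_m(U)$ is interior to the convex cone of moments of finitely supported nonnegative measures. Indeed, a supporting hyperplane would give a nonzero nonnegative polynomial vanishing on $A$. This proves (a) for all nearby $H$.

Outside a proper algebraic set of parameters, uniqueness and $\pi_k<0$ give $M_p(H)\notin\mathcal S$. Outside the same set, the map from parameters to $M_p(H)$ is finite-to-one. The set $\mathcal S$ is semialgebraic of dimension at most $k(d+1)$, so $\overline{\mathcal S}\setminus\mathcal S$ has dimension less than $k(d+1)$ [3, Sect. 2.8]. Its preimage under that finite-to-one map is therefore Lebesgue-null. This proves (b). ∎

*Proof of Theorem 5.* Take $H$ and $G^0$ from Lemma 5 and divide them by their common mass. Let $d'\ge d$ and $k'=k+s\ge k$. Embed $\mathbb R^d$ in $\mathbb R^{d'}$, and fix distinct nonzero points $b_1,\dots,b_s$ of $\Theta$. For a measure $\eta$, write
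$$\eta_r=\frac1{s+1}\Big(D_r\eta+\sum_{i=1}^s\delta_{b_i}\Big),$$
where $D_r\eta$ is the image of $\eta$ under $\theta\mapsto r\theta$. For small $r$, $G^0_r\in\mathcal G$ and $H_r\in\mathcal C_{k'}$. By Lemma 5(a), Taylor's formula and (11),
$$\Delta_{k'}(G^0_r)^2\le\chi^2(f_{H_r},f_{G^0_r})\le Cr^{2m+2}.\tag{13}$$
We claim that, for small $r$,
$$\rho_{k'}(G^0_r)\ge cr^p.\tag{14}$$

Otherwise, along some sequence $r\to0$, there are $G'\in\mathcal G_{k'}$ such that $f_{G'}$ is at Hellinger distance $o(r^p)$ from $f_{G^0_r}$. Each moment of a mixing measure is the expectation of a Hermite polynomial, whose second moment is bounded over $\mathcal G$. So each moment of $G'-G^0_r$ is $o(r^p)$.

Pass to a subsequence along which the atoms of $G'$ converge. At least one tends to each $b_i$, so at most $k$ tend to zero. Let $G''$ be the part of $G'$ carried by the latter.

Let $x$ run over the atoms of $G'$ and $G^0_r$ which tend to zero, and $y$ over the others. The polynomial
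$$e(\theta)=1-\prod_x\Big(1-\prod_y\frac{(\theta-y)\cdot(x-y)}{|x-y|^2}\Big)$$
has bounded degree and coefficients. It equals one at each $x$ and zero at each $y$. Integrating $\theta^te(\theta)$ against $G'-G^0_r$ gives
$$M_p\big((s+1)G''-D_rG^0\big)=o(r^p).$$
Project on $\mathbb R^d$ and dilate by $1/r$. This shows that $M_p(G^0)=M_p(H)$ belongs to $\overline{\mathcal S}$, contrary to Lemma 5(b). So (14) holds.

Choose $r^{m+1}=c_1n^{-1/2}$ with $c_1$ small. By (9) and (13), every similar test has power less than $\beta$ at $G^0_r$. By (14),
$$r_n(d',k')\ge cn^{-p/(2m+2)}.$$
The three cases give the exponents $5/12$, $3/8$ and $(j+2)/(4j+4)$. The last tends to $1/4$ as $j\to\infty$. ∎

One may hope to recover the parametric rate by asking only for a standard *limit* distribution. This fails when the convergence is uniform over the null.

**Theorem 6.** *Let $d\ge2$ and $k\ge7$, or $d\ge3$ and $k\ge5$. Suppose that*
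$$\sup_{G\in\mathcal G_k}|E_G\tau_n-\alpha|\to0.$$
*Then for every $K>0$ there are $G_n\in\mathcal G$, with a bounded number of atoms, such that $\rho_k(G_n)\ge K/\sqrt n$ for large $n$ and $E_{G_n}\tau_n\to\alpha$.*

*Proof.* Use the first two cases of Lemma 5, in which $p=m$. As in the previous proof, $(d,k)$ now denotes the pair in the lemma, and the map $\eta\mapsto\eta_r$ handles larger dimensions and orders.

No nonzero polynomial of degree at most $p-1$ vanishes with its gradient on $A$. For $p=3$, the gradient is affine and vanishes at four affinely independent points. For $p=5$, Bézout's theorem forces such a quartic to contain each of the six smooth conics through five points of $A$, which is impossible.

Hence $M_{p-1}$ is a submersion at $U$, as a function of the first $k-1$ weights and atoms. There are therefore local holomorphic coordinates $(y,t)$ near $U+0\cdot\delta_0$, real on real parameters, in which $t=\pi_k$ and $M_{p-1}$ depends only on $y$.

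In a small coordinate polydisc choose a real point $(y,t_0)$, with $t_0<0$, at which the conclusions of Lemma 5 hold. Fix $y$, vary $t$, and divide by the mass, which is constant. We obtain a holomorphic family $H^t\in\mathcal C_k$ with bounded parameters, on a disc $|t|<t_1$ containing $t_0$, and a probability measure $G^0$, such that:

- $H^t$ is a probability measure for $0<t<t_1$;
- $M_{p-1}(H^t)=M_{p-1}(G^0)$ for all $t$;
- $M_p(H^{t_0})=M_p(G^0)\notin\overline{\mathcal S}$.

With $c$ from (14), choose $r$ such that $cr^p=K/\sqrt n$, and let $G_n=G^0_r$. Taylor's formula and (11) give $\chi^2(f_{H^t_r},f_{G_n})\le Cr^{2p}$ uniformly in $t$. The holomorphic functions
$$B_n(t)=\int\tau_nf_{H^t_r}^{\otimes n}$$
are thus bounded by $\exp(Cnr^{2p})$, which does not depend on $n$. By assumption they tend to $\alpha$ on $(0,t_1)$. Vitali's theorem gives $B_n(t_0)\to\alpha$.

Finally, by (13) and the computation in Lemma 3,
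$$|E_{G_n}\tau_n-B_n(t_0)|^2\le\exp(Cnr^{2p+2})-1\to0.\qquad∎$$

The loss in Theorem 6 need not be polynomial. Given $K_n\to\infty$, use the test described at the start of this section with threshold $K_n/\sqrt n$, and reject with probability $\alpha$ below the threshold. This test satisfies the assumption of Theorem 6 and separates at the rate $K_n/\sqrt n$.

## 6 Algorithm

Algorithm 1 collects the steps leading to $T_n$. For Gaussian location mixtures, $h$ is given by (10). The space $\mathcal I$ is then found by linear algebra: it consists of the polynomials of degree at most $D$ which vanish identically after substitution of $M_{2m_0}(\sum_{j\le k}\pi_j\delta_{\theta_j})$.

**Algorithm 1: Exact test of $H_0: Ph\in V$**

**Input:** $h$ with $|h|\le1/2$, $V$, $D$, $\mathcal I$, $\alpha$, and the sample.

1. From the first half of the sample, compute $\hat\delta$, then $\ell$ and $B$ by (6).
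2. On each of $B$ disjoint blocks of the second half:
   - (a) compute the mean $a$ of the first group and the polynomial $K_a$ of (4);
   - (b) compute (2) on the other $2D$ groups, and $\psi_b$ by (5);
   - (c) draw a sign $\varepsilon_b$ with mean $\psi_b$.
3. Compute $T_n$ by (7). Reject $H_0$ if it exceeds the standard normal quantile of order $1-\alpha$.

The level is exact for any choice of $D$. Only the power bound needs $D$ as in Lemma 1. The constants in that bound have not been optimised, and no claim is made about power at moderate sample sizes.

For a given pair with $d\ge2$, Theorems 4 and 5 bound the exponent of $r_n(d,k)$ without determining it. They also leave undecided whether a loss of rate can occur when $d=2$ and $k\le6$, or when $d\ge3$ and $k\le4$.
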